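# Dynamic Pricing in Spatial Crowdsourcing: An Exchange-Based Analysis of MAPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The matching-based pricing strategy MAPS of Tong et al. (SIGMOD 2018) gives workers to local markets one at a time, guided by a surrogate for the expected revenue. Its main guarantee is a factor $1-1/e$ for the surrogate, which is then transferred to the true revenue with an additive error. We give a short, self-contained proof in which the factor is $1$. We work in the setting of the original proof: demand is known, prices range over an interval, and each step takes the best feasible increase of supply. Demand need only be regular, and the task–worker graph is arbitrary. The bound for the true revenue keeps the original assumption on rejections and treats the number of markets and the price cap as constants. It also requires that the longest tasks counted by the surrogate can be served together, which the original proof takes for granted. Counterexamples show that the published statements need these qualifications.

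## 1 INTRODUCTION

A taxi-calling platform posts one unit price in each grid of a city and then matches workers to the requesters who accept. A worker can reach several grids but serve only one task, so the prices must be chosen jointly. Tong et al. [11] formalized this as the Global Dynamic Pricing (GDP) problem and proposed MAPS for it.

Their main result has two parts. Theorem 8 of [11] states that MAPS attains a $1-1/e$ fraction of the best surrogate revenue. Theorem 10 deduces, under an assumption on rejections, that
$$ALG\ge(1-1/e)\,OPT-O\big(d_{\max}\sqrt{m\log m}\big),$$
where $d_{\max}$ is the largest task distance and $m$ is the largest number of tasks in a grid. The analysis has three steps, and each can be simplified.

**Diminishing Gains.** Each additional worker should be worth no more to a grid than the previous one. The original proof uses a construction in plane geometry. We average two prices and apply one convexity inequality.

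**Shared Workers.** Greedy choices should remain good when grids compete for workers. The original proof passes to a submodular set function and imports an approximation theorem. We exchange one edge of a matching, and an induction then shows that the greedy choices are optimal.

**Random Acceptance.** The surrogate should be close to the true revenue. The original proof uses a weighted Chernoff bound. We only compute a variance.

**Example 1.** Grid 1 has tasks $a,b$ of distances $1,1/4$, and grid 2 has a task $c$ of distance $1$. Worker $w_1$ reaches $a$ and $c$, and worker $w_2$ reaches only $b$. Valuations are uniform on $[1,2]$ and prices lie in $[1,7/4]$. In the surrogate of Sec. 3.1, the first and second workers of grid 1 are worth $6/5$ and $1/20$, and a worker of grid 2 is worth $1$. The greedy rule gives one worker to each grid and obtains the optimal value $11/5$. It commits only to the *number* of workers in each grid, which is what makes an exchange argument possible.

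**Contributions and Roadmap.** We recall the model in Sec. 2. In Sec. 3 we analyze MAPS with known regular demand, an interval of prices, and the best feasible increase at each step. We prove Theorem 8 of [11] with factor $1$ on every graph. We then bound $OPT-ALG$ by three explicit terms. This yields Theorem 10 of [11], also with factor $1$, when the longest tasks counted by the surrogate can be served together and the number of grids and the price cap are constants.

The original proofs use all of these conventions, although the original statements omit them. We do not prove the unqualified statements, because they are false (Sec. 4). Earlier work is discussed in Sec. 5, and Sec. 6 concludes.

## 2 PROBLEM STATEMENT

We follow [11], fixing one time period and dropping its index. The proofs of the results in Sec. 3 appear in the appendix and rely on no cited result.

### 2.1 Preliminaries

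**Definition 1 (Market).** The tasks $R$ are partitioned into sets $R^1,\dots,R^G$, one for each grid. Task $r$ has distance $d_r>0$. A bipartite graph joins each task to the workers in $W$ who can reach it. Put $d_{\max}=\max_r d_r$ and $m=\max_g|R^g|$.

**Definition 2 (Regular Demand).** Prices lie in $P=[p_{\min},p_{\max}]\subset(0,\infty)$. At price $p$, the tasks of grid $g$ accept independently, each with probability $S^g(p)$, where $S^g$ is continuous and non-increasing. Demand is *regular* if each $1/S^g$ is convex on the part of $P$ where $S^g>0$.

The monotone hazard rate (MHR) assumption of [11] implies regularity. Indeed, the hazard rate is the derivative of $-\ln S^g$. So under MHR this function is convex, and so is its exponential $1/S^g$.

**Definition 3 (Plan).** The *plan* of a matching is the vector $n=(n^1,\dots,n^G)$ counting its tasks in each grid. A vector is *feasible* if it is the plan of some matching. We write $|n|=\sum_g n^g$, and $e_g$ for the $g$-th unit vector.

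### 2.2 Problem Definition

**Definition 4 (GDP Problem).** Given a price $p^g\in P$ for each grid, a task $r\in R^g$ has weight $p^gd_r$. The revenue $U$ is the largest weight of a matching that uses only accepting tasks. The goal is to choose the prices to maximize $\mathbb E[U]$.

We denote this maximum by $OPT$, and the expected revenue at the prices of MAPS by $ALG$.

## 3 DYNAMIC PRICING

### 3.1 Basic Idea

For $0\le j\le|R^g|$, let $D^g(j)$ be the sum of the $j$ largest distances in grid $g$, and let $C^g=D^g(|R^g|)$. The surrogate of [11, Eq. (1)] is
$$L^g(j,p)=p\,\min\{C^gS^g(p),\,D^g(j)\}.$$
Define the value of $j$ workers, the gain from one more, and the best total by
$$f^g(j)=\max_{p\in P}L^g(j,p),\qquad \Delta^g(j)=f^g(j+1)-f^g(j),\qquad L^*=\max_{n\text{ feasible}}\sum_g f^g(n^g).$$
MAPS repeatedly takes the largest available gain.

### 3.2 Algorithm Details

Algorithm 1 is the rule described in Sec. 4.2.3 of [11] and analyzed in its Appendices C.4–C.6. As in those appendices, it uses the true acceptance ratios and continuous prices.

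> **Algorithm 1: MAPS**
>
> 1. Set $n\leftarrow0$.
> 2. While some grid $g$ has $n+e_g$ feasible and $\Delta^g(n^g)>0$, choose such a grid with the largest $\Delta^g(n^g)$ and set $n\leftarrow n+e_g$. Break ties arbitrarily.
> 3. For each $g$, choose $p^g\in P$ maximizing $L^g(n^g,\cdot)$. Return $(n,p)$.

**Remarks.** The printed pseudocode [11, Algorithm 2] increases $n^g$ by finding an augmenting path from an unspecified unmatched task of grid $g$. We understand that a grid with no such path receives no worker. This test agrees with ours when the tasks within each grid have the same neighbours.

In general, the outcome of the printed test depends on the tasks selected earlier, and Algorithm 1 corresponds to a suitable selection. Take a matching that has the final plan of Algorithm 1, and always select tasks covered by it. Then each increase made by Algorithm 1 has an augmenting path, and no infeasible increase has one. An arbitrary selection can violate Theorem 8 of [11] (Sec. 4).

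### 3.3 Algorithm Analysis

#### 3.3.1 Analysis of the Surrogate Revenue

**Theorem 1.** *For regular demand and any bipartite graph, Algorithm 1 returns a feasible plan $n$ and prices $p$ with $\sum_gL^g(n^g,p^g)=L^*$.*

This is Theorem 8 of [11] with $1$ in place of $1-1/e$. It follows from one fact about prices and one about matchings.

**Lemma 2.** *For regular demand, $\Delta^g(j)$ is non-increasing in $j$.*

**Lemma 3.** *If $n$ and $k$ are feasible and $|n|<|k|$, then some grid $g$ has $n^g<k^g$ and $n+e_g$ feasible.*

#### 3.3.2 Analysis of the Expected Revenue

The surrogate credits grid $g$ with its $n^g$ longest tasks. These tasks may reject the price, or the workers may be unable to serve them together. For the output $(n,p)$, we measure the two losses by
$$\rho=\sum_g\big(1-S^g(p^g)\big)\,p^gD^g(n^g),\qquad \tau=\min_M\sum_gp^g\big(D^g(n^g)-d^g(M)\big).$$
Here $M$ ranges over the matchings with plan $n$, and $d^g(M)$ is the total distance of the tasks that $M$ covers in grid $g$.

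**Theorem 4.** *For regular demand and any bipartite graph, Algorithm 1 satisfies*
$$ALG\ \ge\ OPT-\rho-\tau-\tfrac14\,G\,p_{\max}\,d_{\max}\sqrt m.$$

**Corollary 5.** *In the setting of Theorem 4, let $m\ge2$ and treat $G$ and $p_{\max}$ as constants. Assume, as in Theorem 10 of [11], that for every grid*
$$\big(1-S^g(p^g)\big)\,p^gD^g(n^g)=O\big(d_{\max}\sqrt{n^g\log m}\big).\tag{1}$$
*If some matching covers $n^g$ longest tasks of every grid $g$, that is, if $\tau=0$, then*
$$ALG\ge OPT-O\big(d_{\max}\sqrt{m\log m}\big).$$
*If only $\tau\le OPT/e$, then $ALG\ge(1-1/e)\,OPT-O(d_{\max}\sqrt{m\log m})$.*

Appendix C.6 of [11] uses $\tau=0$ when it asserts that the longest tasks are served whenever they accept. The condition holds, for example, if the tasks of each grid have either equal distances or equal sets of neighbours. The same appendix absorbs the prices and the sum over grids into its $O(\cdot)$.

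**Complexity Analysis.** Consider the network source → grids → tasks → workers → sink, with capacity $n^g$ into grid $g$ and unit capacities elsewhere. Given an integral flow for $n$, one augmenting-path search tests $n+e_g$. A grid that fails the test can be discarded, since feasible plans are closed downwards. Testing grids in order of gain therefore takes at most $G+\min(|R|,|W|)$ searches, each linear in the size of the network.

## 4 STUDY OF THE ASSUMPTIONS

### 4.1 Setup

All instances below use the MHR demand of Example 1, namely $S(p)=2-p$ on $P=[1,7/4]$. Write $C=C^g$ and $D=D^g(j)>0$. The surrogate equals $pD$ up to $p=2-D/C$, and afterwards equals the decreasing function $Cp(2-p)$. Hence the best price and its value are
$$p=\min\{7/4,\ 2-D/C\},\qquad f^g(j)=pD.\tag{2}$$
This value is strictly increasing in $D$. So in an isolated grid, Algorithm 1 uses as many workers as can be matched.

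### 4.2 Results

**Effect of the selected task.** In Example 1, the printed pseudocode may first match $a$ to $w_1$. Then $c$ never has an augmenting path, and the run ends with plan $(2,0)$ and value $5/4$. Since $L^*=11/5$, the ratio is $25/44<1-1/e$. Thus Theorem 8 of [11] fails under an arbitrary selection.

**Effect of discrete prices.** The implementation in [11] searches a finite set of prices. Take the set $\{1,7/4\}$ and one grid with eight tasks of distance $1$, each reached by the same eight workers. The value of $j$ workers becomes $\max\{j,\frac74\min(j,2)\}$. The third worker has gain zero, so the greedy rule stops at value $7/2$, while the optimum is $8$. Thus Theorem 8 of [11] can fail on a finite price set, even with known demand.

**Effect of $\tau$.** Take one grid with two groups of tasks:

- $4s$ tasks of distance $1$, reached by the same $s$ workers;
- $3s$ tasks of distance $1/(3s)$, reached by $3s$ other workers.

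No worker reaches both groups. Here $C=4s+1$, and the algorithm returns $n=4s$ and $p=1+1/(4s+1)$. Condition (1) holds, because $\rho=4s(4s+2)/(4s+1)^2<1$. No matching serves a total distance above $s+1$, so $ALG\le s+2$.

At price $7/4$, the number $Z$ of accepting long tasks has mean $s$ and variance $3s/4$. Hence
$$OPT\ge\tfrac74\,\mathbb E\min(Z,s)\ge\tfrac74\big(s-\mathbb E|Z-s|\big)\ge\tfrac74\big(s-\sqrt s\big).$$
Since $\frac74(1-1/e)>1.1$, the difference $(1-1/e)OPT-ALG$ grows linearly in $m=7s$. Thus Theorem 10 of [11] is false without a further condition such as ours on $\tau$.

**Effect of $G$.** Give each grid one task of distance $1$, sixty tasks of distance $1/20$, and one worker who reaches exactly these tasks. Then $m=61$, $d_{\max}=1$ and $\tau=0$. By (2) every price is $7/4$, and the left side of (1) is $21/16$. We have
$$ALG\le\tfrac74\big(\tfrac14+\tfrac1{20}\big)G=0.525\,G,$$
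whereas price $1$ gives $OPT\ge G$. So $(1-1/e)OPT-ALG>G/10$, and the additive error must grow linearly with $G$.

## 5 RELATED WORK

### 5.1 Pricing with Matching

The model, the surrogate and MAPS are due to Tong et al. [11], as is the idea of comparing both $ALG$ and $OPT$ with the surrogate. Our lower bound on $ALG$ follows theirs, with the loss $\tau$ made explicit. The surrogate extends the single-market expression of Babaioff et al. [1].

The closest later work we know is that of Hikima, Akagi and Kim [9]. For MHR demand, they obtain a $1-1/e$ approximation with no additive error by solving a convex min-cost flow problem. Their algorithm is different from MAPS, and each of their prices applies to participants with identical edges and weights. Here one unit price applies to tasks with different distances and neighbours. We know of no other proof of the guarantees of MAPS.

### 5.2 Concave Revenue and Greedy Allocation

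The ideas behind our lemmas are classical. Myerson's regularity [10] amounts to concavity of revenue in the quantity sold, a view due to Bulow and Roberts [2] that is also used in [9]. For its formulation through generalized concavity, see Ewerhart [5]. Lemma 2 is a discrete form of this fact. The corresponding Lemma 9 of [11] relies on concavity of $pS(p)$ in the *price*, which MHR does not imply: take $S(p)=e^{-p}$ and $p>2$.

Lemma 3 is the exchange property of the polymatroid obtained by grouping the elements of a transversal matroid [4]. Our induction is the standard greedy argument for matroids [3], whose extension to concave resource allocation is treated by Federgruen and Groenevelt [6] and Fujishige [8]. Our contribution is to recognize this structure in MAPS and verify it directly. Submodularity alone would not suffice, since under a matroid constraint it guarantees the greedy rule only a factor $1/2$ [7].

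## 6 CONCLUSION

With known regular demand and an interval of prices, taking the best feasible increase at each step maximizes the surrogate revenue of MAPS exactly. A variance estimate then bounds the loss in true revenue. Under the assumptions that the original proofs use, both guarantees hold with factor $1$.

## A PROOFS OF DYNAMIC PRICING

### A.1 Proof of Lemma 2

*Proof.* Drop the index $g$. For $0<j<|R^g|$, we show that $2f(j)\ge f(j-1)+f(j+1)$.

Let $p_\pm$ attain $f(j\pm1)$ and put $q_\pm=\min\{CS(p_\pm),D(j\pm1)\}$, so that $f(j\pm1)=p_\pm q_\pm$. The claim is trivial if $q_-=q_+=0$. Otherwise set
$$q=\frac{q_-+q_+}{2},\qquad p=\frac{q_-p_-+q_+p_+}{2q}\in P.$$
Since $D$ adds the distances in non-increasing order, $q\le\frac12\big(D(j-1)+D(j+1)\big)\le D(j)$. By convexity of $1/S$,
$$\frac{2q}{S(p)}\le\frac{q_-}{S(p_-)}+\frac{q_+}{S(p_+)}\le2C,$$
where a term with $q_\pm=0$ is omitted. So $q\le CS(p)$ as well, and therefore $2f(j)\ge2pq=f(j-1)+f(j+1)$. □

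### A.2 Proof of Lemma 3

*Proof.* Choose matchings $M$ and $K$, with plans $n$ and $k$, that share as many edges as possible. Since $|K|>|M|$, some edge $(r,w)\in K$ has its worker $w$ free in $M$. Let $g$ be the grid of $r$.

The task $r$ is also free in $M$, since otherwise reassigning it to $w$ would keep the plan and increase the overlap with $K$. So $M\cup\{(r,w)\}$ is a matching with plan $n+e_g$.

If $n^g\ge k^g$, this matching has more edges in grid $g$ than $K$ has, so one of them is not in $K$. Deleting that edge restores the plan $n$ with a larger overlap, a contradiction. Hence $n^g<k^g$. □

### A.3 Proof of Theorem 1

*Proof.* Write $F(n)=\sum_gf^g(n^g)$. Let $n_j$ be the plan after $j$ iterations, or the final plan if the loop has already ended. Each $n_j$ is feasible, $|n_j|\le j$, and $F(n_j)$ is non-decreasing in $j$. It therefore suffices to show that $F(k)\le F(n_j)$ for every feasible $k$ with $|k|=j$.

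This is clear for $j=0$. Assume it for $j$, and let $k$ be feasible with $|k|=j+1$. Lemma 3 gives a grid $g$ with $n_j^g\le k^g-1$ and $n_j+e_g$ feasible. The plan $k-e_g$ is also feasible, so
$$F(k)=F(k-e_g)+\Delta^g(k^g-1)\ \le\ F(n_j)+\Delta^g(n_j^g)\ \le\ F(n_{j+1}).$$
The first inequality uses the induction hypothesis and Lemma 2. The second holds because the algorithm takes the largest feasible gain, and stops only when none is positive. □

### A.4 Proof of Theorem 4

*Proof.* Let $M$ attain $\tau$. The platform can always serve the accepting tasks of $M$. Hence, by Theorem 1,
$$ALG\ \ge\ \sum_gp^gS^g(p^g)\,d^g(M)\ \ge\ \sum_gp^gD^g(n^g)-\rho-\tau\ \ge\ L^*-\rho-\tau.$$

Now post optimal prices $p_*^g$. Let $X^g$ be the total distance of the accepting tasks in grid $g$. It has mean $C^gS^g(p_*^g)$ and variance at most $m\,d_{\max}^2/4$. In every outcome, the plan $k$ of the best matching is feasible. So, writing $x^+=\max(x,0)$,
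$$U\le\sum_gp_*^g\min\{X^g,D^g(k^g)\}\le L^*+p_{\max}\sum_g(X^g-\mathbb EX^g)^+.$$
Moreover,
$$\mathbb E(X^g-\mathbb EX^g)^+=\tfrac12\,\mathbb E|X^g-\mathbb EX^g|\le\tfrac12\sqrt{\operatorname{Var}X^g}\le\tfrac14\,d_{\max}\sqrt m.$$
Thus $OPT\le L^*+\frac14Gp_{\max}d_{\max}\sqrt m$. Combining this with the bound on $ALG$ proves the theorem. □

### A.5 Proof of Corollary 5

*Proof.* Since $n^g\le m$, summing (1) over the grids gives $\rho=O(Gd_{\max}\sqrt{m\log m})$. Substitute this and the assumed bound on $\tau$ into Theorem 4. □
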